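# A COMPLEXITY DICHOTOMY FOR PROJECTION-BASED OUTLYINGNESS WITH REGULAR LOCATION AND SCALE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The outlyingness of a point relative to $n$ multivariate observations is its largest standardized deviation over all one-dimensional projections. It depends on a univariate location $\mu$ and scale $\sigma$, and it has been hoped that a suitable choice would make it computable in high dimension. We classify all equivariant functionals that are regular, meaning that they satisfy mild continuity and non-implosion conditions. Let $t^*$ be the infimum of the $t>0$ for which no mean-preserving spread decreases $\mu+t\sigma$. Outlyingness above $t^*$ can be approximated with relative error $\varepsilon$ from $n^{O(1/\varepsilon)}$ directions, found by linear programming, in any dimension. At every positive level below $t^*$, with at most one exception, approximation within some fixed factor is NP-hard when the dimension is unbounded. One has $t^*=0$ exactly when $\mu$ is the mean and $\sigma$ respects the convex order; $\sigma$ need not be convex. For the median, $t^*=\infty$. We also show that the least outlying observation is NP-hard to compute when the median is paired with any of four non-imploding scales, and we obtain a dichotomy for minimizing a regular residual scale in regression.

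*Key words and phrases:* Computational complexity, convex order, data depth, outlyingness, projection median, projection pursuit, robustness.

## 1. Introduction

On the line, one judges how unusual a point is by its distance from a center, divided by a scale. Stahel (1981) and Donoho (1982) carried this idea to $\mathbb R^d$ by examining all projections. Given univariate location and scale estimators $\mu$ and $\sigma$, the *outlyingness* of $x$ relative to $X^n=\{X_1,\ldots,X_n\}$ is

$$O(x,X^n)=\sup_{u\ne0}\frac{|u'x-\mu(u'X^n)|}{\sigma(u'X^n)},\tag{1}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. This quantity underlies the Stahel-Donoho estimator, projection depth (Zuo (2003)), and the projection median of Zuo (2004),

$$PM(X^n)=\operatorname{ave}\Big\{X_i:\ O(X_i,X^n)=\min_jO(X_j,X^n)\Big\}.\tag{2}$$

The obstacle to using these procedures is the supremum in (1). For the median (Med) and the median absolute deviation (MAD) there are exact algorithms (Zuo and Lai (2011), Liu and Zuo (2014)), but their cost grows rapidly with $d$. Bernholt (2006) proved NP-hardness for this pair from the difficulty of finding many observations on one hyperplane; see also Hardt and Moitra (2013). That argument depends on the scale imploding to zero.

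Zuo (2004) proposed pairing a robust $\mu$ with a scale that hardly ever implodes, such as the sum of absolute deviations. He described the computation of (1) as a long-standing problem, and suggested that a number of directions linear in $n$ would suffice for appropriate $\mu$ and $\sigma$.

Some choices are certainly easy. The mean and the standard deviation give the Mahalanobis distance. Among related notions, zonoid depth (Koshevoy and Mosler (1997)) is a linear program, while halfspace depth is NP-hard (Johnson and Preparata (1978)). To our knowledge, there has been no general criterion. For which pairs can (1) be approximated in time polynomial in both $n$ and $d$? Is convexity of the optimization problem the dividing line? Does any scale make the median tractable?

We answer these questions for all regular functionals $\mu$ and $\sigma$, in the worst case and with $d$ part of the input. The dividing line is monotonicity in the *convex order*. It assigns to each pair a critical level of outlyingness, above which approximation is easy and below which it is NP-hard.

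Two existing techniques are used. The algorithm rounds sums of order statistics, as in Chakrabarty and Swamy (2019). It is related to the representation of monotone risk measures as infima of convex ones in Mao and Wang (2020). The hardness proofs combine Smooth Label Cover with the central limit theorem, following Guruswami, Raghavendra, Saket and Wu (2016) and Briët, Regev and Saket (2017). The main new step, Lemma A.3, turns an arbitrary failure of monotonicity into a computational gap, with no formula for $\mu$ or $\sigma$ and no differentiability.

Section 2 states the dichotomy and its consequences. Section 3 gives the algorithm. The proofs are in the Appendix.

## 2. The Complexity of Projection-based Outlyingness

We first describe the functionals and their critical level, and then state the results.

### 2.1. Regular functionals and the convex order

We identify a random variable with its distribution, and a data set with its empirical distribution. Let $\mu$ and $\sigma\ge0$ be real functionals on the distributions on $\mathbb R$ with finite variance, satisfying

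$$\mu(sY+b)=s\mu(Y)+b,\qquad \sigma(sY+b)=|s|\sigma(Y)$$

for all real $s$ and $b$. A distribution is *centered* if its mean is zero and *discrete* if its support is finite. It is *smooth* if it is the distribution of $Y+\eta Z$, where $\eta>0$, $Y$ has finite variance, and $Z$ is an independent standard normal variable.

The pair $(\mu,\sigma)$ is *regular* if the following conditions hold.

**(R1)** If centered $F_k$ converge weakly to a centered smooth $F$, then $\mu(F_k)\to\mu(F)$ and $\liminf\sigma(F_k)\ge\sigma(F)$. If the variances also converge to that of $F$, then $\sigma(F_k)\to\sigma(F)$.

**(R2)** For discrete $Y$, $\mu(Y+\eta Z)\to\mu(Y)$ and $\sigma(Y+\eta Z)\to\sigma(Y)$ as $\eta\to0$.

**(R3)** There is $c_0>0$ such that $\sigma(F)\ge c_0$ whenever $F$ gives probability at most $c_0$ to every interval of length one.

For example, $\mu$ may be the mean, the median, or an $L$-functional with a bounded symmetric weight function vanishing near 0 and 1. Here Med is the midpoint of the interval of medians. The scale may be the standard deviation (SD), or any of

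$$\mathrm{MAD}=\mathrm{Med}|Y-\mathrm{Med}\,Y|,\qquad \mathrm{MOD}=\mathrm{Med}|Y-\tilde Y|,$$
$$\mathrm{SAD}=E|Y-\mathrm{Med}\,Y|,\qquad \mathrm{SOD}=E|Y-\tilde Y|,$$

where $\tilde Y$ is an independent copy of $Y$. The last two equal the sums used in Zuo (2004) up to factors depending only on $n$, which do not affect (2).

In these examples (R1) holds because the relevant medians are unique at a smooth distribution, while Fatou's lemma and uniform integrability apply to the expectations. Condition (R3) holds with $c_0=1/4$. In (R2) the only delicate case is a median at the midpoint of a gap. As $\eta\to0$, the normal tail from the nearer end dominates at every other point of the gap, so the smoothed median tends to the midpoint.

Write $F\preceq G$ if $\int f\,dF\le\int f\,dG$ for all convex $f$. This is the convex order, and $G$ is called a mean-preserving spread of $F$. Put $U_F(y)=\int|z-y|\,dF(z)$. For distributions with equal means, each of the following is equivalent to $F\preceq G$ (Shaked and Shanthikumar (2007, Section 3.A)):

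- $U_F\le U_G$ everywhere;
- there are $M\sim F$ and $Y\sim G$ with $E(Y\mid M)=M$;
- for data sets of equal size, the sum of the $k$ largest values of $F$ is at most that of $G$, for every $k$.

Call a functional $\rho$ *monotone* if $\rho(F)\le\rho(G)$ for all discrete $F\preceq G$. Define

$$\rho_t=\mu+t\sigma,\qquad t^*=\inf\{t>0:\rho_t\text{ is monotone}\},\qquad \tau=\sup_{Y\text{ discrete}}\frac{|\mu(Y)-EY|}{\sigma(Y)},$$

with $\inf\emptyset=\infty$. We call $t^*$ the *critical level*. The number $\tau$ is the least upper bound on the outlyingness of a sample mean. Note that $O(x,X^n)\le t$ if and only if $u'x\le\rho_t(u'X^n)$ for all $u$.

**Proposition 2.1.** *Let $(\mu,\sigma)$ be regular.*

(i) *If $t^*<\infty$, then $\sigma$ and all $\rho_t$ with $t\ge t^*$ are monotone, $\tau\le t^*$, and there is $c_1>0$ such that*
$$\sigma(Y)\ge c_1E|Y-EY|\quad\text{for all discrete }Y.\tag{3}$$

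(ii) *$t^*=0$ if and only if $\mu$ is the mean on discrete distributions and $\sigma$ is monotone.*

(iii) *$t^*=\infty$ if $\mu=\mathrm{Med}$, or if $\sigma$ is MAD or MOD.*

### 2.2. The dichotomy

The input consists of $x$ and $X^n$, with rational coordinates and arbitrary $n$ and $d$. An *approximation scheme* achieves any fixed relative error in time polynomial in the length of the input.

**Theorem 2.1.** *Let $(\mu,\sigma)$ be regular.*

(a) *For $0<\varepsilon<1$, a list of $n^{O(1/\varepsilon)}$ directions can be computed in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length, with the following property. If $O(x,X^n)>t^*$, then the ratio in (1) is at least $(1-\varepsilon)O(x,X^n)$ for some direction in the list. The list does not depend on $\mu$ or $\sigma$.*

(b) *For every $t\in(0,t^*)$ with $t\ne\tau$, there is $\varepsilon>0$ such that it is NP-hard to distinguish $O(x,X^n)\le t$ from $O(x,X^n)\ge(1+\varepsilon)t$, even when $x$ is an observation.*

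*Consequently, if $\mathrm P\ne\mathrm{NP}$ and $\mu,\sigma$ are computable in polynomial time on univariate data, then for $0\le t<\infty$ the quantity $\max\{O(x,X^n),t\}$ has an approximation scheme if and only if $t\ge t^*$.*

Taking $t=0$ shows that, under these assumptions, the outlyingness itself has an approximation scheme exactly when $\mu$ is the mean and $\sigma$ is monotone. For other locations, the gap at the sample mean $\bar X$ is as wide as the trivial bounds $0\le O(\bar X,X^n)\le\tau$ permit.

**Theorem 2.2.** *Let $(\mu,\sigma)$ be regular and $0<\varepsilon<t<\tau$. It is NP-hard to distinguish $O(\bar X,X^n)\le\varepsilon$ from $O(\bar X,X^n)>t$, even when $\bar X$ is an observation.*

For instance, $\tau=1$ for (Med, SD) and $\tau=\infty$ for (Med, MAD). One might still hope to find the least outlying observation without evaluating (1). The next result excludes this for the non-imploding scales.

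**Theorem 2.3.** *Computing $PM(X^n)$ is NP-hard if*

(i) *$(\mu,\sigma)$ is regular, (3) holds, and $\tau<t^*$; or*

(ii) *$\mu=\mathrm{Med}$ and $\sigma$ is the largest absolute deviation from the median.*

Case (i) covers the median with SD, SAD or SOD, since then $\tau\le1$, $t^*=\infty$, and (3) holds with $c_1=1/2$. The pair (Med, SAD) is the one used in the algorithm of Zuo (2004). Case (ii) is the estimator in his Theorem 2.1.

**Remark 2.1.** The critical level can be positive and finite. Let $\mu(F)=\int_0^1J(s)F^{-1}(s)\,ds$ with $J$ continuous and symmetric, and let $\sigma=\mathrm{SOD}=\int_0^1(4s-2)F^{-1}(s)\,ds$. Then $\rho_t$ is monotone exactly when $J(s)+t(4s-2)$ is nondecreasing. Hence $t^*$ is one quarter of the Lipschitz constant of $J$. For the triangular density on $[1/4,3/4]$, the problem changes from hard to easy at outlyingness 4.

**Remark 2.2.** The easy side includes nonconvex problems. The scale $(\mathrm{SD}\cdot\mathrm{SOD})^{1/2}$ is regular and monotone, so with the mean it has $t^*=0$. It is not subadditive, as one sees by adding rare large errors to a random sign.

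**Remark 2.3.** Many regression estimators minimize a scale of the residuals $y_i-z_i'\beta$. Take $X_i=(y_i,z_i)$, $x=\bar X+(1,0)$, and the mean for $\mu$. Then
$$\inf_\beta\sigma(\{y_i-z_i'\beta\})=1/O(x,X^n),$$
and every instance with $x\ne\bar X$ has this form after an affine change of coordinates. Thus, if $\mathrm P\ne\mathrm{NP}$, the minimum of a regular, polynomial-time computable residual scale has an approximation scheme if and only if that scale is monotone.

**Remark 2.4.** Suppose $\rho$ is translation equivariant and positively homogeneous, with $\rho(Y)+\rho(-Y)\ge0$. Its odd and even parts form a pair $(\mu,\sigma)$, and
$$\{x:u'x\le\rho(u'X^n)\text{ for all }u\}=\{x:O(x,X^n)\le1\}.$$
The theorem therefore also applies, under its regularity conditions, to depth regions defined by projections (Dyckerhoff (2004)). Upper tail means, which give zonoid depth, are monotone. Quantiles, which give halfspace depth, are not.

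**Remark 2.5.** Some regularity is needed. For the midrange and half the range, $t^*=1$. Yet (1) is obtained exactly from the $n$ linear programs that maximize $u'(x-X_j)$ subject to $0\le u'(X_i-X_j)\le1$ for all $i$. We also stress that our hard data sets have growing dimension and repeated observations. No hardness is claimed for fixed $d$ or for random samples.

## 3. Computing the Outlyingness above the Critical Level

If $x$ is outside the affine hull of the data, linear algebra gives a direction in which the ratio in (1) is infinite. Otherwise, translate so that $\bar X=0$. Write $S_k(z)$ for the sum of the $k$ largest entries of $z\in\mathbb R^n$. Fix a rational $\varepsilon\in(0,1/4)$.

1. Divide $\{1,\ldots,n-1\}$ into the blocks on which $\lfloor\log_{1+\varepsilon}(k/(n-k))\rfloor$ is constant. List all unimodal sequences $B_1,\ldots,B_{n-1}$ that are constant on blocks and whose values are integer powers of $1+\varepsilon$ in $[1/n,1]$.
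2. For each sequence, maximize $u'x$ subject to $S_k(u'X^n)\le B_k$ for $1\le k<n$.
3. Evaluate the ratio in (1) at each nonzero solution, and report the largest value.

There are $O(\varepsilon^{-1}\log n)$ blocks and as many possible values. A unimodal sequence consists of two monotone ones, so Step 1 lists $2^{O(\varepsilon^{-1}\log n)}=n^{O(1/\varepsilon)}$ sequences.

Step 2 is a linear program of polynomial size, because $S_k(z)=\min_s\{ks+\sum_i(z_i-s)^+\}$. Its value is finite, since the constraints bound every $u'X_i$ and $x$ is a linear combination of the $X_i$.

We show below that the reported value is at least $(1-4\varepsilon)O(x,X^n)$ whenever $O(x,X^n)>t^*$.

## Appendix. Proofs

### Proof of Proposition 2.1

Suppose $\rho_s$ is monotone for some $s>0$. Then so is $Y\mapsto\rho_s(-Y)=-\mu(Y)+s\sigma(Y)$. Adding the two shows that $\sigma$ is monotone. Hence $\rho_t$ is monotone for $t>t^*$, and for $t=t^*$ by a limit. Comparing $Y$ with the point mass at $EY$ gives $|\mu(Y)-EY|\le t^*\sigma(Y)$.

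Let $F_0$ be uniform on $\{-1/2,1/2\}$. It dominates a positive multiple of every centered discrete distribution, so $\sigma(F_0)>0$ by (R3). A centered $Y$ with $E|Y|=1$ has $U_Y(y)\ge\max\{|y|,1-|y|\}\ge U_{F_0}(y)$. This gives (3) with $c_1=\sigma(F_0)$, and proves (i) and (ii).

MAD and MOD violate (3). For the median, let $Y_0$ equal $1/2$ with probability $2/3$ and $-1$ otherwise. Obtain $Y_{k+1}$ from $Y_k$ by moving one third of the atom at $\pm1/2$ to $\mp1/2$ and the rest to $\pm1$. Then $Y_k\preceq Y_{k+1}$. Since $Y_k$ is centered, its masses at $1$ and $-1$ differ by half the mass of its middle atom. Thus $\mathrm{Med}(Y_k)=(-1)^k/2$.

If $\pm\mathrm{Med}+s\sigma$ were monotone, then $\sigma(Y_{k+1})-\sigma(Y_k)\ge1/s$ for all $k$. But every $Y_k$ is dominated by a random sign, so $\sigma(Y_k)$ would be bounded. This proves (iii). ∎

### Proof of Theorem 2.1(a)

Use the setting of Section 3. Let $z=u'X^n$ satisfy $u'x-\mu(z)=r\sigma(z)>0$, with $r>t^*$. Then $u'x=\rho_r(z)>0$, because $\tau\le t^*$. Rescale $u$ so that $\max_kS_k(z)=1$.

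The sequence $S_k(z)$ is concave and vanishes at $k=0$ and $k=n$. Hence $S_k(z)\ge1/n$ for $0<k<n$, and for $0<k<l<n$,
$$S_l(z)\le\frac lk\,S_k(z),\qquad S_k(z)\le\frac{n-k}{n-l}\,S_l(z).$$
It therefore varies by a factor of at most $1+\varepsilon$ on each block. Round its maximum on each block up to a power of $1+\varepsilon$. The result is a listed sequence with
$$S_k(z)\le B_k\le\lambda S_k(z),\qquad \lambda=(1+\varepsilon)^2.$$

Let $\hat u$ solve the corresponding program and put $\hat z=\hat u'X^n$. Then $\hat u'x\ge u'x>0$, so $\hat z\ne0$ and $\sigma(\hat z)>0$ by (3). Also $\hat z\preceq\lambda z$, which gives
$$\rho_r(\hat z)\le\lambda\rho_r(z)\le\lambda\hat u'x.$$
Since $\mu(\hat z)\le r\sigma(\hat z)$,
$$\frac{\hat u'x-\mu(\hat z)}{\sigma(\hat z)}\ge\frac r\lambda-\Big(1-\frac1\lambda\Big)r\ge(1-4\varepsilon)r.$$
Take the supremum over $u$ and replace $\varepsilon$ by $\varepsilon/4$. ∎

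### A hard subspace problem

We use the Smooth Label Cover theorem of Guruswami et al. (2016), in the form stated by Briët, Regev and Saket (2017). An instance is a regular graph $(V,E)$ with a map $\pi_{ev}$ from $\{1,\ldots,R\}$ to a common finite set for each edge $e$ and endpoint $v$. A labeling $l:V\to\{1,\ldots,R\}$ satisfies $e=\{v,w\}$ if $\pi_{ev}(l(v))=\pi_{ew}(l(w))$.

The theorem says that for all $\zeta,\gamma>0$ there are $R=R(\zeta,\gamma)$ and $D=D(\zeta)$ for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$ of them. This holds for instances with three further properties:

- every fiber of every $\pi_{ev}$ has at most $D$ elements;
- for each $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;
- a fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

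The next lemma adapts the decoding argument of those papers. We compare each block with its own norm, because the blocks may have very different sizes.

**Lemma A.1.** *For every $\delta\in(0,1)$ there is $R$ such that, given a rational basis of a subspace $H\subset(\mathbb R^R)^V$, it is NP-hard to distinguish:*

YES: *for some $a\in H$, every block $a_v$ is a standard basis vector;*

NO: *for every $a\in H$, at least $(1-\delta)|V|$ blocks satisfy $\|a_v\|_\infty\le\delta\|a_v\|_2$.*

**Proof.** Take $\zeta=\delta^6/64$, and then $\gamma$ with $\gamma(16D^2/\delta^2)^2\le\delta^2/4$. Define $H$ by the equations
$$\sum_{i:\,\pi_{ev}(i)=j}a_v(i)=\sum_{i:\,\pi_{ew}(i)=j}a_w(i)\tag{4}$$
for all $e=\{v,w\}$ and all $j$. A labeling that satisfies all edges gives the YES case.

Suppose the NO condition fails at $a$. Then $A=\{v:\|a_v\|_\infty>\delta\|a_v\|_2\}$ has more than $\delta|V|$ elements. For $v\in A$ put
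$$L_v=\{i:|a_v(i)|\ge\delta\|a_v\|_2/2\},\qquad K_v=\{i:|a_v(i)|\ge\delta\|a_v\|_2/(4D)\}.$$
These sets have at most $4/\delta^2$ and $16D^2/\delta^2$ elements. By the last two properties and a union bound, at least a fraction $\delta^2/4$ of the edges lie within $A$ and have $\pi_{ev}$ injective on $K_v$ at both endpoints.

Take such an edge, with $\|a_v\|_2\ge\|a_w\|_2$. Choose $i$ with $|a_v(i)|>\delta\|a_v\|_2$ and put $j=\pi_{ev}(i)$. The left side of (4) then exceeds $3\delta\|a_v\|_2/4$ in absolute value. On the right side, indices outside $K_w$ contribute at most $\delta\|a_w\|_2/4$, and at most one index lies in $K_w$. So some index in that fiber belongs to $L_w$.

Label each $v\in A$ independently and uniformly from $L_v$. The expected fraction of satisfied edges is at least $(\delta^2/4)^3=\zeta$. Thus the second case of Smooth Label Cover implies the NO condition. ∎

We now turn $H$, which we may assume nonzero, into data. Call a distribution *rational* if it is centered and discrete, with rational atoms and masses.

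Let $P\preceq Q$ be rational. Fix $(M,Y)$ with these marginals, with $E(Y\mid M)=M$, and with rational joint probabilities. This is possible because a feasible rational system of linear inequalities has a rational solution. Given $M$, draw $\xi_1,\ldots,\xi_R$ independently from the conditional distribution of $Y-M$. Independently draw $v$ uniformly from $V$, and put
$$N_a=\sum_{j=1}^Ra_v(j)\xi_j,\qquad a\in H.$$

Let $\Xi$ be the vector of the $N_h$ as $h$ runs through the given basis of $H$. The projections of $\Xi$ are exactly the variables $N_a$. Call $v$ *diffuse* for $a$ if $\|a_v\|_\infty\le\delta\|a_v\|_2$. We use three facts.

**(N1)** $E(N_a\mid M,v)=0$.

**(N2)** In the YES case, $M+N_a$ has distribution $Q$ for the vector $a$ in Lemma A.1.

**(N3)** Given $M$ and a diffuse $v$, either $N_a=0$, or its distribution function is uniformly within $C\delta$ of that of a centered normal variable with the same variance.

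Fact (N3) is the Berry-Esseen theorem, and $C$ depends only on the joint distribution of $(M,Y)$.

All parameters below, including a rational $\delta$, are fixed before the instance $H$ is given. Each random vector that we construct has rational values and probabilities with a polynomially bounded common denominator. It therefore represents a data set that can be written down in polynomial time.

### Proof of Theorem 2.2

Since $t<\tau$, conditions (R2) and (R1) give a rational $Y$ and a rational number $\eta>0$ with
$$|\mu(Y+\eta Z)|>t\sigma(Y+\eta Z).$$
Use the construction above with this $Y$, with $M=0$, and with $\delta=1/k$ for a large integer $k$. Put
$$T_a=\frac1{k|V|}\sum_{w\in V}\sum_{j=1}^R\sum_{i=1}^{k^2|V|}a_w(j)\,\omega_{wji}.$$
Here the $\omega_{wji}$ are $k$-wise independent uniform signs, independent of everything else. For fixed $k$ they can be realized on a uniform sample space of polynomial size (Alon, Babai and Itai (1986)).

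Replace each coordinate $N_h$ of $\Xi$ by $N_h+\eta T_h$. Let the data follow this vector with probability $1-\delta$ and equal zero otherwise. Then $\bar X=0$ is an observation.

Normalize a nonzero $a$ by $|V|^{-1}\sum_w\|a_w\|_2^2=1$. Then $T_a$ has variance one and coefficients at most $1/k$ in absolute value. Its first $k$ moments are those obtained with independent signs. By the method of moments, $T_a$ converges weakly to $Z$ along any sequence of instances and vectors with $k\to\infty$.

In the YES case, the projection given by (N2) thus converges to $Y+\eta Z$, and so does its variance. By (R1), $O(0,X^n)>t$ for all YES instances once $k$ is large.

Suppose that for arbitrarily large $k$ some NO instance has a projection with $|\mu|>\varepsilon\sigma$. The variables $\|a_v\|_2$ have second moment one, so along a subsequence they converge weakly to some $S$ with $ES^2\le1$. By (N3), the projections converge weakly to
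$$\mathrm{SD}(Y)\,S\tilde Z+\eta Z,$$
where $S,Z,\tilde Z$ are independent and $\tilde Z$ is standard normal. This limit is smooth and symmetric. It has $\mu=0$ by equivariance, and $\sigma>0$ by (R3) and rescaling. This contradicts (R1). Hence $O(0,X^n)\le\varepsilon$ for all NO instances once $k$ is large. ∎

### Proof of Theorem 2.1(b)

Theorem 2.2 settles the levels below $\tau$. Assume from now on that $\tau<t<t^*$, and write $\rho=\rho_t$. For centered discrete distributions,
$$0\le(t-\tau)\sigma\le\rho\le(t+\tau)\sigma.\tag{5}$$
By (R1), this inequality extends to centered smooth distributions, as does (3) when it holds.

For a rational $P$, let $I$ be the convex hull of its support. Since $U_P(y)=|y|$ outside $I$, a centered $G$ dominates $P$ as soon as $U_G\ge U_P$ on $I$. Define
$$\rho_*=\inf\{\rho(G):G\text{ smooth},\ P\preceq G\}.$$
Smoothing and (R2) show that
$$\rho(G)\ge\rho_*\quad\text{for every discrete }G\succeq P.\tag{6}$$

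We write $d_2$ for the Mallows distance, which metrizes weak convergence together with convergence of second moments.

**Lemma A.2.** *Let $G\succeq P$ be smooth and let $\varepsilon>0$. There is a rational $Q$ with $U_Q>U_P$ on $I$ such that $\rho<\rho(G)+\varepsilon$ at all centered distributions in some $d_2$-neighborhood of $Q$.*

**Proof.** For $Y\sim G$, the convex function $s\mapsto E|sY-y|$ equals $|y|$ at $s=0$ and exceeds $|y|$ at $s=1$. Hence
$$U_{sY}(y)>U_Y(y)\quad\text{for all }y\text{ and all }s>1.\tag{7}$$
Take $s>1$ with $s\rho(G)<\rho(G)+\varepsilon$, and then a rational $Q$ sufficiently close to $sY$ in $d_2$. The conclusions follow from (R1) and $|U_Q-U_{sY}|\le d_2(Q,sY)$. ∎

By a *perturbation* of $P$ we mean a distribution
$$\tilde P=(1-\delta)\,\mathrm{Law}(M+N_a+W)+\delta K.$$
Here $a\in H$, both $W$ and $K$ are centered and discrete, and $W$ is independent of $(M,v,\xi_1,\ldots,\xi_R)$.

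The idea of the next lemma is that a nearly optimal spread of $P$ cannot be shrunk appreciably and still dominate $P$. Normal noise of appreciable size always leaves room for such shrinking.

**Lemma A.3.** *There are a rational $P$ and a number $b_1>\rho_*$ with the following property. For every rational $Q\succeq P$ and all sufficiently small $\delta$, every perturbation in the NO case satisfies $\rho(\tilde P)\ge b_1$.*

It is essential that $b_1$ does not depend on $Q$.

**Proof.** *Suppose first that (3) fails.* Take an integer $L>3/c_0$, and let $P$ be uniform on the integers in $[-L^2,L^2]$. Every centered $Y$ with $E|Y|\ge3L^2$ dominates $P$, since $U_Y\ge2L^2\ge U_P$ on $I$. By rescaling and (R2), there are smooth such $Y$ with arbitrarily small $\sigma(Y)$. Thus $\rho_*=0$ by (5).

Let $J$ be an interval of length one. The probability that $M$ is within distance $L$ of $J$ is at most $2/L$. Every centered normal density is at most $1/L$ outside $[-L,L]$. In the NO case, (N3) therefore gives
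$$\Pr(M+N_a\in J)\le3/L+(2C+1)\delta.$$
Conditioning on $W$ shows that $\tilde P(J)\le c_0$ for small $\delta$. By (R3) and (5), we may take $b_1=(t-\tau)c_0$.

*Suppose now that (3) holds.* Since $\rho$ is not monotone, (R2) gives centered smooth $F\preceq G$ and a number $b_0$ with $\rho(F)>b_0>\rho(G)$. By (R1) there is $\kappa\in(0,1/4)$ such that $\rho>b_0$ at every centered discrete distribution within Prokhorov distance $4\kappa$ of $F$.

Choose a nondegenerate rational $P\preceq F$ within Prokhorov distance $\kappa$ of $F$, with consecutive atoms at most $\kappa^2/2$ apart. To obtain it, take conditional expectations under $F$ over a fine finite partition and shrink the result slightly. By (7), its $U$-function is now strictly below $U_F$ everywhere. We can therefore make small centered changes within a compact interval, adding small atoms on a fine grid and making the distribution rational.

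By (3) and (5),
$$0<(t-\tau)c_1E|M|\le\rho_*\le\rho(G)<b_0.$$
Let $\ell$ be the length of $I$ and $p$ the smallest mass of an atom of $P$. With $\Phi$ the standard normal distribution function, put
$$q=\tfrac12\Phi\big(-(\ell+1)/\kappa^2\big),\qquad g=\tfrac12\min\{p\kappa^2/2,\ \kappa q\}.$$
These constants do not depend on $Q$. We distinguish three cases.

*Case 1: $E|W|\ge\kappa^2$.* Each $y\in I$ is within $\kappa^2/4$ of an atom $m$ of $P$, and
$$E|m+W-y|-|m-y|\ge E|W|-2|m-y|\ge\kappa^2/2.$$
The corresponding difference at the other atoms is nonnegative. Hence $U_{M+W}\ge U_P+2g$ on $I$.

*Case 2: with probability at least $\kappa/2$, $v$ is diffuse and the conditional standard deviation of $N_a$ given $(M,v)$ is at least $\kappa^2$.* Condition on such $(M,v)$. For small $\delta$, (N3) shows that each of the events $N_a>\ell+1$ and $N_a<-\ell-1$ has probability at least $q$. For a centered $N$,
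$$E|N-z|-|z|=\begin{cases}2E(N-z)^+,&z\ge0,\\ 2E(z-N)^+,&z<0.\end{cases}$$
For $N=N_a$ and $|z|\le\ell$, this is at least $2q$. Take $z=y-M$ and average, using (N1) for the remaining $(M,v)$. We get $U_{M+N_a}\ge U_P+2g$ on $I$.

In either case, adding the other noise term can only increase $U$, by Jensen's inequality. For small $\delta$ it follows that
$$U_{\tilde P}\ge(1-\delta)(U_P+2g)\ge U_P+g\quad\text{on }I.$$
Let $\tilde Y\sim\tilde P$ and $\lambda=2\ell/(2\ell+g)<1$. On $I$ we have $|y|\le\ell$ and $U_P(y)\le\ell$, so
$$E|\lambda\tilde Y-y|\ge\lambda U_{\tilde P}(y)-(1-\lambda)|y|\ge U_P(y)+\lambda g-2(1-\lambda)\ell=U_P(y).$$
Thus $P\preceq\lambda\tilde Y$, and (6) gives $\rho(\tilde P)\ge\rho_*/\lambda$.

*Case 3: neither of the above.* For $\delta\le\kappa/4$, the Markov and Chebyshev inequalities give
$$\Pr(|W|>\kappa)\le\kappa,\qquad \Pr(|N_a|>\kappa)\le\delta+\kappa/2+\kappa^2\le\kappa.$$
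Hence $\tilde P$ is within Prokhorov distance $3\kappa$ of $P$, and within $4\kappa$ of $F$. So $\rho(\tilde P)>b_0$.

The lemma follows with $b_1=\min\{b_0,\rho_*/\lambda\}$. ∎

To prove the theorem, fix a rational number $b\in(\rho_*,b_1)$. By Lemma A.2, choose a rational $Q\succeq P$ such that $\rho<b$ at all centered distributions near $Q$. Put $x=(b,0)$. Let the data follow $(M,\Xi)$ with probability $1-\delta$, and equal each of $x$ and $-x$ with probability $\delta/2$, where $\delta$ is small.

In the YES case, (N2) gives a direction with $u'x=b$ in which the data are a mixture of $Q$ and the two points $\pm b$. This distribution does not depend on the instance, and it has $\mu+t\sigma<b$. Hence $O(x,X^n)\ge(1+\varepsilon)t$ for a fixed $\varepsilon>0$.

In the NO case, let $u_1$ be the first coordinate of $u$. If $u_1>0$, then $u'X^n/u_1$ is a perturbation of $P$. If $u_1\le0$, then (5) applies. In both situations,
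$$u'x=bu_1\le(b/b_1)\,\rho(u'X^n).\tag{8}$$
Thus $O(x,X^n)\le t$, which proves (b).

For the last assertion of the theorem, apply (a) when $t\ge t^*$. When $t<t^*$, apply (b) at any level in $(t,t^*)$ other than $\tau$. ∎

### Proof of Theorem 2.3

(i) Fix $t\in(\tau,t^*)$, and take $P$, $b_1$ and $b$ as above. Here $\rho_*>0$. Put
$$\theta=b/b_1,\qquad t_0=\theta t+(1-\theta)\tau<t.$$
Choose a rational number $b_2\in(0,\rho_*]$ and a number $b_3\in(\rho_*,b)$ with
$$b_3-b_2<(t-t_0)c_1E|M|.$$
By Lemma A.2, choose a rational $Q$ with $U_Q>U_P$ on $I$ and with $\rho<b_3$ at all centered distributions near $Q$.

Let $Y^*\sim Q$ and let $\omega$ be uniform on $\{-1,1\}^k$, independently of each other and of all other variables. The data follow $(M,\Xi,Y^*,\omega)$ with probability $1-\delta$. Otherwise they are uniform on the four points
$$x_1=(b,0,0,0),\qquad x_2=(0,0,b_2,0),\qquad \big(-b/2,\,0,\,-b_2/2,\,\pm(1,\ldots,1)\big).$$
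The data are centered. Choose $k$ large, and then $\delta$ small.

Every observation other than $x_1$ and $x_2$ ends in a sign vector $s$. In the direction $(0,0,0,s/\sqrt k)$ it projects to $\sqrt k$, while the projected data are $d_2$-close to $Z$. By (R1), its outlyingness exceeds $t$.

Next we show that $t_0<O(x_2,X^n)\le t$ in every instance. A projection with coefficient one on $Y^*$ has $U\ge(1-\delta)U_Q>U_P$ on $I$. By (6), it has $\rho\ge\rho_*\ge b_2$. Together with (5) for nonpositive coefficients, this gives the upper bound. The projection on the $Y^*$ coordinate has $\rho<b_3$ and $\sigma\ge c_1E|M|$. Hence
$$O(x_2,X^n)\ge t-\frac{b_3-b_2}{c_1E|M|}>t_0.$$

In the YES case, $O(x_1,X^n)>t$ as before, so $PM(X^n)=x_2$.

In the NO case, (8) holds for $x_1$, because the new coordinates contribute only a term $W$. For every projection it gives
$$u'x_1-\mu\le\theta t\sigma-(1-\theta)\mu\le t_0\sigma.$$
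Thus $O(x_1,X^n)\le t_0$ and $PM(X^n)=x_1$.

(ii) We reduce from the NP-complete Partition problem (Karp (1972)): given positive integers $a_1,\ldots,a_m$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. We may assume that no $a_j$ exceeds the sum of the others.

Take as directions the vectors $(s,w)\in\mathbb R\times\mathbb R^m$ with $\sum_ja_jw_j=0$. After choosing a rational basis, each rational linear form on this space is a data point in $\mathbb R^m$. Use the $2m+3$ forms
$$0,\qquad 4s,\qquad 4s,\qquad s\pm w_j\quad(1\le j\le m).$$
No nonzero direction makes all of them equal. By compactness, an observation therefore has outlyingness one if it is farthest from the median in some direction, and outlyingness less than one otherwise.

The points $4s$ are farthest when $w=0$. The points $s\pm w_j$ are farthest when $s=0$, $w_j=1$, and $w_i=-a_j/\sum_{l\ne j}a_l$ for $i\ne j$.

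If the point $0$ is farthest, we may change sign so that it is the smallest value. Then $s>0$, all $|w_j|\le s$, and the median is $s+\min_j|w_j|$. The point $0$ is farthest exactly when this median is at least $2s$, that is, when all $|w_j|=s$. Such a direction exists if and only if there is a partition.

Without a partition, $PM(X^n)=0$. With a partition, all observations tie, and their average is nonzero. ∎
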